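# Spectral K-Way Ratio-Cut Bounds for Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Schlag, and Zien proved that the ratio-cut cost of a k-way partition is at least $\lambda_1+\cdots+\lambda_k$, the sum of the k smallest Laplacian eigenvalues. We show that, for an unweighted graph of maximum degree at most $\Delta$, this bound can be multiplied by an explicit factor $\gamma_\Delta(\lambda_k)\ge1$, whatever the number and sizes of the parts. The factor exceeds 1 when $0<\lambda_k<2$, and the threshold 2 cannot be raised. For $\Delta\ge3$ it tends to $\Delta/(\Delta-2)$ as $\lambda_k\to0$. For every $k\ge2$ and $\Delta\ge2$, the new bound is attained at infinitely many values of $\lambda_k$. It extends to weighted graphs, with degrees measured in units of the smallest weight. For unweighted meshes and abelian Cayley graphs of any degree, we obtain the factor $4/(\pi\sqrt{\lambda_k})$.**

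***Index Terms*—Multiway partitioning, ratio cut, Laplacian eigenvalues, lower bounds, non-backtracking walks, Buser inequality.**

## I. Introduction

A partitioning heuristic is hard to judge without a lower bound on the cost it tries to minimize. For the k-way ratio cut, the standard bound is the sum of the k smallest Laplacian eigenvalues [1, Theorem 2]. This sum is the optimum of a relaxation in which indicator vectors are replaced by arbitrary real vectors. In a sparse graph, a real vector can save energy by spreading each jump over the edges near the cut. This paper measures that saving and restores it to the bound.

Earlier work can be sorted along three lines.

1) *Lower bounds versus rounding guarantees*—Higher-order Cheeger inequalities produce k disjoint sparse cuts from k small eigenvalues [2], and their optimal dependence on k is now known [3]. They bound the cost from above and leave the lower bound unchanged.
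2) *Equal versus free part sizes*—For parts of equal size, the eigenvalue bound has been improved by using the level structure of the cut, for two parts in [4] and for k parts in [5]. These papers are the closest to ours. The ratio cut places no constraint on the sizes.
3) *Eigenvalues versus convex programs*—Semidefinite relaxations also strengthen the eigenvalue bound [6], but they require solving a program on the whole graph. We consider bounds that use only the k eigenvalues and the maximum degree.

We prove three main results:

1) a lower bound on the ratio cut, valid for all k and all part sizes, that multiplies the bound of [1] by a degree-dependent factor, which for unweighted graphs exceeds 1 whenever $0<\lambda_k<2$ (Theorem 2);
2) for every $k\ge2$, infinitely many graphs on which this bound is exact, and for $\Delta\ge3$, connected regular graphs on which it is asymptotically exact (Theorems 3 and 4); and
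3) a version for meshes and abelian Cayley graphs in which the factor is independent of the degree and unbounded as $\lambda_k\to0$ (Theorem 5 and Corollary 2).

## II. Problem Formulation

Let $G$ be a finite graph with symmetric edge weights $a_{xy}\ge0$, no loops, and degrees $d_x=\sum_y a_{xy}$. We allow vertex sizes $s_x>0$ and write $|S|=\sum_{x\in S}s_x$. The setting of [1] is $s_x=1$, and an *unweighted* graph has unit sizes and unit edge weights. The *Laplacian*

$$(Qf)(x)=\frac1{s_x}\sum_y a_{xy}\,(f(x)-f(y))$$

is self-adjoint for $\langle f,g\rangle=\sum_x s_xf(x)g(x)$. Its eigenvalues are $0=\lambda_1\le\cdots\le\lambda_n$. The weight of the edges leaving a set $S$ is $E(S)=\langle 1_S,Q1_S\rangle$. A partition $\mathcal P=\{P_1,\dots,P_k\}$ into nonempty parts has *ratio-cut cost*

$$cost(\mathcal P)=\sum_{h=1}^k\frac{E(P_h)}{|P_h|}.$$

Fan's theorem [7] states that, for a self-adjoint $M$ and orthonormal $f_1,\dots,f_k$, the sum $\sum_h\langle f_h,Mf_h\rangle$ is at least the sum of the k smallest eigenvalues of $M$. With $M=Q$ and $f_h=1_{P_h}/\sqrt{|P_h|}$, it gives the bound of Chan, Schlag, and Zien:

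$$cost(\mathcal P)\ge\sum_{i=1}^k\lambda_i. \tag{1}$$

Bezrukov, Elsässer, Monien, Preis, and Tillich [4] improved (1) for bisections, using test vectors that depend on the distance from the cut. They obtained the limiting factor $\Delta/(\Delta-2)$, with double-rooted trees as tight examples, and explicit bounds for 3- and 4-regular graphs. Elsässer, Lücking, and Monien [5] extended the method to k equal parts and obtained asymptotic bounds in terms of the growth of the levels. (Details of [4], [5] beyond their abstracts are attributed from memory.) Benson, Ralli, and Tetali [8] also bound eigenvalues through volume growth around a cut. Such bounds can be stronger than ours when the levels are known to grow slowly.

We claim no novelty for bisections, for the limiting factor when the parts are equal, or for the use of double trees. What is new is a non-asymptotic inequality that holds for arbitrary part sizes and is attained for every k.

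Call a real number $\Delta\ge2$ a *degree bound* for $G$ if every entry of $\Delta I-Q$ is either 0 or at least 1. With unit sizes and integer weights, any integer $\Delta\ge\max(2,\max_x d_x)$ is a degree bound. With unit sizes and arbitrary weights, scale the smallest positive weight to 1. Then $1+\max_x d_x$ is a degree bound. Throughout, $q=\Delta-1$.

## III. A Degree-Dependent Lower Bound

We first define the improvement factor. We then bound $E(S)$ from below by quadratic forms in polynomials of $Q$, and combine them into a single form to which Fan's theorem applies.

Two ideas are borrowed. Estimating how much of a set escapes under a Markov operator is Ledoux's approach to Buser's inequality, carried over to graphs in [9]. Expanding a linear factor times a square in non-backtracking polynomials is a device from the linear programming bounds for regular graphs [10], [11].

### A. The Gain

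Define polynomials $u_j(\lambda)$ and $w_j(\lambda)$ by the common recurrence

$$q f_{j+1}=(\Delta-\lambda)f_j-f_{j-1}, \tag{2}$$

starting from $u_{-1}=-1$, $u_0=1$ and from $w_0=1$, $w_1=1-\lambda/\Delta$. For $j\ge0$, both have degree $j$, and

$$\lambda u_j=\Delta(w_j-w_{j+1}),\qquad qu_j-u_{j-1}=\Delta w_j. \tag{3}$$

Indeed, each identity holds for $j=0,1$, and both of its sides satisfy (2).

Fix $t>0$, and put $U_j=u_j(t)$ and $\psi_j=q^j(U_j-U_{j-1})$. By (2),

$$\psi_0=2,\qquad \psi_{j+1}=\psi_j-tq^jU_j. \tag{4}$$

As long as the $\psi_j$ are positive, the $U_j$ increase from $U_0=1$, and $\psi_j$ falls by at least $t$ at each step. Hence there is a least $r\ge0$ with $\psi_{r+1}\le0$. Set

$$m_j=q^j\ \ (j<r),\qquad m_r=\frac{\psi_r}{tU_r},\qquad m_j=0\ \ (j>r),\qquad m=\sum_{j\ge0}m_j.$$

By (4), $0<m_r\le q^r$ and $t\sum_jm_jU_j=2$. The *gain* is

$$\gamma_\Delta(t)=\frac{2}{tm}=\frac{\sum_jm_jU_j}{\sum_jm_j}. \tag{5}$$

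If $t\ge2$, then $r=0$ and $\gamma_\Delta(t)=1$. If $t<2$, then $r\ge1$ and $U_1>1$, so $\gamma_\Delta(t)>1$. For example, $r=1$ when $1\le t<2$, and then

$$\gamma_\Delta(t)=\frac{2(\Delta+1-t)}{2\Delta-2+2t-t^2}.$$

### B. Non-Backtracking Walks

Let $B$ be a matrix on a finite or countable index set. Suppose that its rows sum to $\Delta$, that each entry is 0 or at least 1, and that $B(x,y)\neq0$ implies $B(y,x)\ne0$. Define a random walk $X_0,X_1,\dots$ as follows. The first step goes from $x$ to $y$ with probability $B(x,y)/\Delta$. After a step from $z$ to $x$, the walk moves to $y$ with probability

$$\frac{B(x,y)-[y=z]}{q},$$

where $[y=z]$ is 1 if $y=z$ and 0 otherwise. By the hypotheses on $B$, these numbers are nonnegative and sum to 1.

*Lemma 1:* The matrix $w_j(\Delta I-B)$ is stochastic, with entries $\Pr_x(X_j=y)$. If the index set is finite and $s_xB(x,y)=s_yB(y,x)$ for all $x,y$, then for every $j\ge0$,

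$$\sum_z s_z\Pr\nolimits_z(X_j=x,\ X_{j+1}=y)=\frac{s_xB(x,y)}{\Delta}. \tag{6}$$

*Proof:* Let $W_j(x,y)=\Pr_x(X_j=y)$. Then $W_0=I$ and $W_1=B/\Delta$. For $j\ge1$, the conditional expectation of $f(X_{j+1})$ given the past is $((Bf)(X_j)-f(X_{j-1}))/q$. Thus $qW_{j+1}=W_jB-W_{j-1}$, which is (2).

Equation (6) holds for $j=0$. The induction step is

$$\sum_z\frac{s_zB(z,x)}{\Delta}\cdot\frac{B(x,y)-[y=z]}{q}=\frac{\Delta s_xB(x,y)-s_yB(y,x)}{\Delta q}=\frac{s_xB(x,y)}\Delta. \qquad\square$$

*Lemma 2:* If $\Delta$ is a degree bound for $G$, then for every vertex set $S$ and every $j\ge0$,

$$\langle1_S,\,Q\,u_j(Q)\,1_S\rangle\le E(S).$$

*Proof:* Apply Lemma 1 to $B=\Delta I-Q$. By (3), the left side equals

$$\Delta\sum_{z\in S}s_z\big(\Pr\nolimits_z(X_j\in S)-\Pr\nolimits_z(X_{j+1}\in S)\big)\le\Delta\sum_{z}s_z\Pr\nolimits_z(X_j\in S,\ X_{j+1}\notin S).$$

Since $s_xB(x,y)=a_{xy}$ for $x\ne y$, the last expression is $E(S)$ by (6). □

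The case $j=0$ of Lemma 2 is the only one used in (1).

### C. A Positive Combination

*Lemma 3:* For each $t>0$, there are a convex combination $p$ of $w_0,\dots,w_r$ and finitely many numbers $\beta_j\ge0$ such that

$$1-\Big(1-\frac\lambda t\Big)p(\lambda)^2=\sum_{j\ge0}\beta_j\,\lambda u_j(\lambda),\qquad\sum_j\beta_j=\frac m2. \tag{7}$$

*Proof:* We read the coefficients off a one-dimensional model. For a sequence $f=(f_j)_{j\ge0}$, let

$$(Jf)_j=\Delta f_j-f_{j-1}-qf_{j+1},\qquad\text{where } f_{-1}=-f_0.$$

Let $\mathbf 1$ be the all-ones sequence. We need three facts about $J$.

(a) *No $w_j(J)$ increases the supremum norm.* Define $B$ on $\mathbb Z$ by $B(i,i-1)=1$ and $B(i,i+1)=q$ for $i\ge0$, by the symmetry $B(-1-i,-1-i')=B(i,i')$, and by zero elsewhere. The operator $\Delta I-B$ preserves the functions with $f_{-1-i}=-f_i$ and acts on them as $J$. Now apply Lemma 1.

(b) *$J$ is symmetric for $(f,g)=\sum_jq^jf_jg_j$ when $f$ or $g$ has finite support.* This is immediate from the definition. Since $J$ preserves finite support, the same holds for polynomials in $J$.

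(c) *If $\varphi=1-\sum_{j\ge0}c_j\lambda u_j$ is a finite sum, then $(\varphi(J)\mathbf 1)_j=1-2c_jq^{-j}$.* Let $e_j$ have the entry $q^{-j}$ in position $j$ and zeros elsewhere, and put $e_{-1}=-e_0$. Then $qe_{j+1}=(\Delta-J)e_j-e_{j-1}$, so $u_j(J)e_0=e_j$. Also $J\mathbf 1=2e_0$, which proves (c).

*Construction of $p$.* For $j\ge-1$, set

$$\sigma_j=\frac{U_{\min(j,r)}}{U_r},\qquad b_j=\frac{q^j(1-\sigma_j)}2.$$

Thus $b_j=0$ for $j\ge r$. Let $p=1-\sum_{j\ge0}b_j\lambda u_j$. By (c), $p(J)\mathbf 1=\sigma$. By (3),

$$p=(1-\Delta b_0)\,w_0+\Delta\sum_{j=1}^r(b_{j-1}-b_j)\,w_j,$$

and these coefficients sum to 1.

To see that they are nonnegative, let $\psi_i^+=\psi_i$ for $0\le i\le r$ and $\psi^+_i=0$ for $i>r$. This sequence is nonincreasing by (4). Summing the increments of $U$ gives

$$b_j=\frac1{2U_r}\sum_{l\ge1}q^{-l}\psi^+_{j+l}\qquad(j\ge-1).$$

Hence $b_{-1}\ge b_0\ge b_1\ge\cdots$. Since $\sigma_{-1}=-\sigma_0$, we have $b_{-1}=(1-b_0)/q$, so $b_{-1}\ge b_0$ says that $\Delta b_0\le1$. Thus $p$ is a convex combination of $w_0,\dots,w_r$.

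*Signs of the $\beta_j$.* Let $\eta=(I-J/t)\sigma$. For $j<r$, (2) gives $(J\sigma)_j=t\sigma_j$. For $j=r$, we have $(J\sigma)_r=1-\sigma_{r-1}=tm_rq^{-r}$. For $j>r$, we have $(J\sigma)_j=0$. In all three cases,

$$\eta_j=1-m_jq^{-j}\in[0,1].$$

The polynomial $\varphi=(1-\lambda/t)p^2$ has $\varphi(0)=1$, and $u_j$ has degree $j$. So $\varphi=1-\sum_j\beta_j\lambda u_j$ for unique real $\beta_j$. Since $\varphi(J)\mathbf 1=p(J)\eta$, fact (c) gives

$$2\beta_j=q^j\big(1-(p(J)\eta)_j\big).$$

By (a), every entry of $p(J)\eta$ is at most 1. Therefore $\beta_j\ge0$.

*Sum of the $\beta_j$.* Write $\mathbf 1-p(J)\eta=(\mathbf 1-\sigma)+p(J)(\mathbf 1-\eta)$. The sequence $\mathbf 1-\sigma$ is supported on $j<r$, and $\mathbf 1-\eta$ on $j\le r$. By (b),

$$2\sum_j\beta_j=(\mathbf 1,\mathbf 1-\sigma)+(\sigma,\mathbf 1-\eta)=\sum_jm_j(1-\sigma_j)+\sum_jm_j\sigma_j=m. \qquad\square$$

### D. The K-Way Bound

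Let $\min(Q,t)$ be the operator obtained from $Q$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,t)$.

*Theorem 1:* If $\Delta$ is a degree bound for $G$, then for every vertex set $S$ and every $t>0$,

$$E(S)\ge\gamma_\Delta(t)\,\langle1_S,\min(Q,t)\,1_S\rangle.$$

*Proof:* Take $p$ from Lemma 3. By Lemma 1, $p(Q)$ is stochastic, so $|p(\lambda)|\le1$ at every eigenvalue $\lambda$ of $Q$. At such a $\lambda$,

$$\min(\lambda,t)\le t-(t-\lambda)p(\lambda)^2.$$

For $\lambda\le t$ this follows from $p^2\le1$, and for $\lambda>t$ from $p^2\ge0$. By (7) and Lemma 2,

$$\langle1_S,\min(Q,t)1_S\rangle\le t\sum_j\beta_j\langle1_S,Qu_j(Q)1_S\rangle\le\frac{tm}2E(S)=\frac{E(S)}{\gamma_\Delta(t)}. \qquad\square$$

Theorem 1 treats one set at a time, so neither the number of parts nor their sizes enter the gain.

*Theorem 2:* If $\Delta$ is a degree bound for $G$, then for every k-way partition $\mathcal P$ and every $t>0$,

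$$cost(\mathcal P)\ge\gamma_\Delta(t)\sum_{i=1}^k\min(\lambda_i,t). \tag{8}$$

In particular, if $\lambda_k>0$, then

$$\boxed{\;cost(\mathcal P)\ge\gamma_\Delta(\lambda_k)\sum_{i=1}^k\lambda_i.\;} \tag{9}$$

This is never weaker than (1), and it is strictly stronger when $\lambda_k<2$.

*Proof:* The vectors $f_h=1_{P_h}/\sqrt{|P_h|}$ are orthonormal. By Theorem 1,

$$cost(\mathcal P)\ge\gamma_\Delta(t)\sum_h\langle f_h,\min(Q,t)f_h\rangle.$$

The k smallest eigenvalues of $\min(Q,t)$ are $\min(\lambda_i,t)$ for $i\le k$. Fan's theorem gives (8), and $t=\lambda_k$ gives (9). □

Vertex sizes let us treat the normalized cut as well.

*Corollary 1:* Suppose that all positive edge weights are at least 1 and that $0<d_x\le\Delta$ for all $x$, where $\Delta\ge2$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the normalized Laplacian, with $\mu_k>0$. Then every k-way partition satisfies

$$\sum_{h=1}^k\frac{E(P_h)}{\sum_{x\in P_h}d_x}\ge\gamma_\Delta(\Delta\mu_k)\sum_{i=1}^k\mu_i.$$

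*Proof:* Take $s_x=d_x/\Delta$. The entries of $\Delta I-Q$ are $\Delta a_{xy}/d_x$, so $\Delta$ is a degree bound. Also $\lambda_i=\Delta\mu_i$. Divide (9) by $\Delta$. □

### E. The Size of the Gain

*Lemma 4:*

1) Let $\Delta>2$, $\Gamma=\Delta/(\Delta-2)$, and $0<t<2$. Then
$$\Gamma\left(1-\frac{t\,(3+2\log_q(2/t))}{\Delta-2}\right)\le\gamma_\Delta(t)<\Gamma.$$
For fixed $\Delta$, we have $\Gamma-\gamma_\Delta(t)=\Theta(t\log(1/t))$ as $t\to0$.
2) For all $t>0$, $\gamma_2(t)\ge4/(\pi\sqrt t)$.

*Proof:* 1) We have $\Gamma=1+2\sum_{i\ge1}q^{-i}$ and $U_j=1+\sum_{i=1}^j\psi_iq^{-i}$. So for $0\le j\le r$,

$$\Gamma-U_j=\sum_{i=1}^j(2-\psi_i)q^{-i}+\frac{2q^{-j}}{q-1}>0.$$

In particular, $\gamma_\Delta(t)<\Gamma$. By (4), $0\le2-\psi_i\le t\Gamma q^i/(q-1)$ for $i\le r$. Hence

$$\frac{2q^{-j}}{q-1}\le\Gamma-U_j\le\frac{rt\Gamma+2q^{-j}}{q-1}.$$

Average this with weights $m_j/m$. Since $r\le\sum_jm_jq^{-j}\le r+1$ and $2/m=t\gamma_\Delta(t)\in[t,t\Gamma]$, we get

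$$\frac{rt}{q-1}\le\Gamma-\gamma_\Delta(t)\le\frac{(2r+1)t\Gamma}{q-1}.$$

Finally, $t\sum_jm_jU_j=2$ gives $tq^{r-1}\le2\le t\Gamma q^{r+1}/(q-1)$. Thus $r\le1+\log_q(2/t)$, and $r=\log_q(1/t)+O(1)$ for fixed $\Delta$.

2) For $t\ge2$ the right side is below 1. Otherwise write $t=4\sin^2\theta$ with $0<\theta<\pi/4$. Then $U_j=\sin((2j+1)\theta)/\sin\theta$ and $\psi_j=2\cos(2j\theta)$. By the choice of $r$, we have $(2r+1)\theta=\pi/2-\delta$ with $|\delta|\le\theta$. Substitution gives $m_r=(1+\tan\delta\cot\theta)/2$, so

$$m=\frac\pi{4\theta}+\frac12\Big(\tan\delta\cot\theta-\frac\delta\theta\Big).$$

If $\delta\ge0$, the bracket is nonpositive, by convexity of the tangent. If $\delta<0$, it is at most $1-\theta\cot\theta$, because $\tan|\delta|\ge|\delta|$.

The function $\theta-3\sin\theta/(2+\cos\theta)$ vanishes at 0 and has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2$. It is therefore nonnegative, which means that $(1-\theta\cot\theta)/2\le\theta/\sin\theta-1$. Since $\pi/(4\theta)>1$,

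$$m\le\frac\pi{4\theta}+\frac\pi{4\theta}\Big(\frac\theta{\sin\theta}-1\Big)=\frac{\pi}{2\sqrt t}.$$

Now use (5). □

Table I lists values computed from (4) and (5).

**TABLE I. Ratio of the bound (9) to the bound (1), rounded down**

| $\Delta$ | $\lambda_k=1$ | $0.5$ | $0.1$ | $0.01$ | limit at $0$ |
|---|---|---|---|---|---|
| 2 | 1.33 | 1.83 | 4.04 | 12.73 | $\infty$ |
| 3 | 1.20 | 1.47 | 2.12 | 2.76 | 3 |
| 4 | 1.14 | 1.33 | 1.68 | 1.93 | 2 |

## IV. Tightness of the Bound

All graphs in this section are unweighted, and $\Delta$ is an integer.

### A. Exact Equality

Fix integers $\ell\ge1$ and $1\le c\le\Delta$. Take $c$ copies of the complete rooted $q$-ary tree with levels $0,\dots,\ell$, and identify corresponding leaves. Call the result $H$. Join two copies of $H$ by $c$ edges between corresponding roots. The resulting graph $T=T(\Delta,\ell,c)$ has maximum degree $\Delta$.

*Theorem 3:* Let $\Delta\ge2$ and $\tau=\lambda_2(T(\Delta,\ell,c))$. Then $0<\tau<2$, and $\tau\to0$ as $\ell\to\infty$. For every $k\ge2$, there is a graph of maximum degree $\Delta$ with $\lambda_k=\tau$ that has a k-way partition attaining equality in (9).

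*Proof:* Let $Q_H$ be the Laplacian of $H$, and let $\Pi$ be the diagonal indicator matrix of its roots. Splitting functions on $T$ into even and odd parts shows that the spectrum of $T$ is the union of the spectra of $Q_H$ and $Q_H+2\Pi$. Let $t>0$ be the least eigenvalue of $Q_H+2\Pi$.

We first compute the gain at $t$. By the Perron–Frobenius theorem, the eigenvector for $t$ is positive and unique up to scale. By symmetry it is constant on each level. Normalize it to be 1 at the roots. The eigenvalue equations on levels $0,\dots,\ell-1$ are (2), so its value on level $j$ is $U_j=u_j(t)$.

The equation at a leaf is $c(U_\ell-U_{\ell-1})=tU_\ell$, that is, $\psi_\ell=tq^\ell U_\ell/c$. By (4),

$$\psi_0>\cdots>\psi_\ell>0\ge\psi_{\ell+1}.$$

Thus $r=\ell$, $m_r=q^\ell/c$, and $|H|=cm$. The partition of $T$ into its two halves has cost

$$\frac{2c}{cm}=\gamma_\Delta(t)\,t. \tag{10}$$

Also $t\le2/m<2/\ell$.

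Next we show that $t=\tau$. It suffices to show that every nonzero eigenvalue $\mu$ of $Q_H$ is at least $t$. The operator $Q_H$ preserves the space of functions that agree on the $c$ trees. It also preserves the orthogonal complement, whose members vanish on the leaves. So we may take an eigenvector $f$ for $\mu$ in one of these two spaces.

In the first case, subtract from $f$ its common value at the roots, and call the result $g$. Since $f$ is orthogonal to the constants, $\|g\|\ge\|f\|$. Hence

$$\mu\|f\|^2=\langle g,(Q_H+2\Pi)g\rangle\ge t\|f\|^2.$$

In the second case $c\ge2$. Suppose that $q\ge2$, and let $g$ be the positive function equal to $\psi_j$ on level $j$. At a root, $Q_Hg=qt\ge t\psi_0$. On level $j$ with $0<j<\ell$, (4) gives

$$Q_Hg=t\,(q^{j+1}U_j-q^{j-1}U_{j-1})\ge t\psi_j.$$

Scale $f$ so that $f\le g$, with equality at some vertex $x$. This vertex is not a leaf, so

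$$\mu g(x)=(Q_Hf)(x)\ge(Q_Hg)(x)\ge tg(x).$$

The remaining possibility is $q=1$ and $c=2$. Then $T$ is a cycle, and its $\lambda_2$-eigenspace contains a sine wave that is odd under the exchange of the halves. So $t=\tau$ here too.

Finally, take $\lfloor k/2\rfloor$ disjoint copies of $T$, and add an isolated vertex if $k$ is odd. Of the k smallest eigenvalues, $\lceil k/2\rceil$ are zero and $\lfloor k/2\rfloor$ equal $\tau$. Use the halves of the copies, and the isolated vertex if present, as the parts. By (10), equality holds in (9). □

The same disjoint union, with a single edge in place of $T$, has $\lambda_k=2$ and attains equality in (1). So the threshold 2 in Theorem 2 cannot be raised.

### B. Well-Separated Clusters

For $k\ge3$ the graphs above are disconnected. The next result shows that the factor $\Delta/(\Delta-2)$ also appears whenever well-connected clusters of a regular graph are joined by widely spaced edges.

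*Theorem 4:* Let $G$ be $\Delta$-regular, with $\Delta\ge3$ and $\lambda_{k+1}>0$. Let $\mathcal P$ be a k-way partition such that every non-backtracking walk of $R\ge1$ steps crosses between parts at most once. Then

$$\Big(1-\frac{2\Delta}{R\lambda_{k+1}}\Big)\,cost(\mathcal P)\le\frac{\Delta}{\Delta-2}\sum_{i=1}^k\lambda_i.$$

*Proof:* The walk of Lemma 1 is now the ordinary non-backtracking walk. For a part $S$, the event $\{X_0\in S,\ X_R\notin S\}$ is the disjoint union of the events $\{X_j\in S,\ X_{j+1}\notin S\}$ for $0\le j<R$. By (6) and (3),

$$E(S)=\langle1_S,g(Q)1_S\rangle,\qquad g=\frac\Delta R(1-w_R)=\frac\lambda R\sum_{j=0}^{R-1}u_j.$$

On the spectrum of $Q$ we have $|w_j|\le1$, so $g\le2\Delta/R$ there. The second identity in (3) gives $|u_j|\le\Gamma=\Delta/(\Delta-2)$ by induction, so also $g(\lambda_i)\le\Gamma\lambda_i$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors, and put $\alpha_i=\sum_h\langle v_i,1_{P_h}\rangle^2/|P_h|\in[0,1]$. Then

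$$cost(\mathcal P)=\sum_i\alpha_ig(\lambda_i)\le\Gamma\sum_{i\le k}\lambda_i+\frac{2\Delta}{R\lambda_{k+1}}\sum_{i>k}\alpha_i\lambda_i.$$

The last sum is at most $\sum_i\alpha_i\lambda_i=cost(\mathcal P)$. □

Connected examples exist for every $k\ge2$ and $\Delta\ge3$. There is an $\epsilon>0$ such that a random $\Delta$-regular graph on $N$ vertices has $E(S)\ge\epsilon|S|$ for all $|S|\le N/2$, with probability tending to 1 [12]. For fixed $R$, its girth is at least $R$ with probability bounded away from 0 for large $N$ [13]. Choose a graph with both properties, where $R>2/\epsilon$.

Every cut of this graph has at least two edges. This follows from expansion if the smaller side has at least $2/\epsilon$ vertices, and otherwise that side induces a forest. Deleting one edge $xy$ therefore leaves expansion at least $\epsilon/2$. By Cheeger's inequality [14], the second eigenvalue of the remaining graph is at least $\epsilon^2/(8\Delta)$.

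Take k copies of the remaining graph as the parts, and join $y$ in each copy to $x$ in the next, cyclically. The result is connected and $\Delta$-regular. A non-backtracking walk needs at least $R+1$ steps to cross between parts twice. Adding edges does not lower eigenvalues, so $\lambda_{k+1}\ge\epsilon^2/(8\Delta)$. Also $\lambda_k\le cost(\mathcal P)=2k/N$ by (1). By Theorem 4 and Lemma 4, the ratio of the two sides of (9) tends to 1 as $R\to\infty$.

## V. Meshes and Abelian Cayley Graphs

The gain approaches 1 for large $\Delta$. If the graph splits into commuting pieces, however, only the degrees of the pieces matter.

*Theorem 5:* Suppose that $Q=Q_1+\cdots+Q_N$, where the $Q_a$ are pairwise commuting Laplacians of graphs on the same vertices, with the same sizes. If $\Delta$ is a degree bound for each of these graphs, then (8) and (9) hold for $G$ with this $\Delta$.

*Proof:* Apply Theorem 1 to each piece and add:

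$$E(S)\ge\gamma_\Delta(t)\Big\langle1_S,\sum_a\min(Q_a,t)\,1_S\Big\rangle.$$

The $Q_a$ have a common orthonormal eigenbasis, and $\sum_a\min(\xi_a,t)\ge\min(\sum_a\xi_a,t)$ for $\xi_a\ge0$. Hence $\sum_a\min(Q_a,t)-\min(Q,t)$ is positive semidefinite. The conclusion of Theorem 1 therefore holds for $G$, and the proof of Theorem 2 applies. □

*Corollary 2:* Let $G$ be an unweighted Cayley graph of a finite abelian group, or an unweighted Cartesian product of paths and cycles. If $\lambda_k>0$, then every k-way partition satisfies

$$cost(\mathcal P)\ge\frac{4}{\pi\sqrt{\lambda_k}}\sum_{i=1}^k\lambda_i.$$

The constant $4/\pi$ cannot be increased, already for $k=2$.

*Proof:* For a Cayley graph, take one piece for each pair $\{g,-g\}$ of generators. Their Laplacians commute, being linear combinations of translations. For a product, take one piece for each coordinate. Their Laplacians commute because they act on different tensor factors. Every piece has degree at most 2, so Theorem 5 and Lemma 4 give the bound.

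A cycle of even length $n$ has $\lambda_2=4\sin^2(\pi/n)$ and a bisection of cost $8/n$. The ratio of the two sides tends to 1 as $n\to\infty$. □

Let $h=\min_{0<|S|\le n/2}E(S)/|S|$. Some two-way partition has cost at most $2h$, so these graphs satisfy $\lambda_2\le(\pi^2/4)h^2$.

For the larger class of graphs of nonnegative curvature, Klartag, Kozma, Ralli, and Tetali [9] proved $\lambda_2\le16h^2$. Liu and Peyerimhoff [15] lowered the constant to $(2e/(e-1))^2\approx10$, and gave a higher-order version with losses in k and in the degree. The constant $\pi^2/4$ is also the optimal one for closed manifolds of nonnegative Ricci curvature [16].

## VI. Conclusion

For unweighted graphs of maximum degree at most $\Delta$, the eigenvalue bound on the k-way ratio cut can be multiplied by $\gamma_\Delta(\lambda_k)$, with no assumption on the partition. The factor comes from a scalar recurrence and needs no further eigenvalue computation.

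For every $k\ge2$, the factor is best possible at each value of $\lambda_k$ in Theorem 3. Those values accumulate at 0. So for $\Delta\ge3$, neither the limit $\Delta/(\Delta-2)$ nor the order $\lambda_k\log(1/\lambda_k)$ of the correction can be improved. We have not determined the best factor between those values, and for $\lambda_k\ge2$ the bound (9) coincides with (1).
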